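# On the cost of exact specifications for logic programs pruned by *once*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drabent gave a sufficient condition under which the cut preserves completeness of a logic program. We ask how efficient a program satisfying it can be. We consider ground queries to finite Prolog programs without built-ins, over an alphabet with infinitely many constants, in which the cut is used only as `once/1`.

If the condition holds for the exact specification (the least Herbrand model), then any such program for inconsistency of linear equations modulo 2 needs $2^{\Omega(m)}$ steps on some query of size at most $m$. For graph reachability it needs $m^{\Omega(\log m)}$ steps. Both bounds are tight.

In contrast, each polynomial-time relation definable by a definite program has a polynomial-time program of this kind in which no call loses any answer. So the condition is exponentially far from the property that it establishes, however the program is rewritten. With approximate specifications, the unchanged condition verifies a polynomial-time program for each such relation.

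## 1 Introduction

A logic program is complete when it produces every answer that its specification demands. Pruning may destroy completeness, and Drabent [6, Th. 23] gave a condition under which it does not. A sufficient condition can be expected to reject some good programs. This matters little if they can be rewritten into equally efficient programs that it accepts. We show that sometimes they cannot.

We study programs whose only pruning construct is `once/1`, executed on ground queries under the Prolog selection rule. Programs have no built-ins, and the alphabet has infinitely many constants. The table gives the least possible size of pruned trees for queries of size $m$.

| What is required of the program | Equations mod 2 | Reachability |
|---|---|---|
| the condition of [6] holds for the exact specification | $2^{\Theta(m)}$ | $m^{\Theta(\log m)}$ |
| its conclusion holds for the exact specification, for all calls | $m^{O(1)}$ | $m^{O(1)}$ |
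| the condition holds for some approximate specification | $m^{O(1)}$ | $m^{O(1)}$ |

The lower bounds use no complexity-theoretic assumptions. The first two rows show how much a better condition could gain. The first and the third show that approximate specifications, advocated in [6] for their convenience, can be exponentially more powerful than exact ones.

*Related work.* The method of [6] is developed in [7], which also discusses the necessity of its conditions for programs without pruning. In [8] it is extended to cuts in any clause. That extension keeps the requirement responsible for our lower bound, namely that any answer to the atoms before the cut must do. These papers do not study the efficiency of the verifiable programs, and we know of no published lower bound on it.

Cutting off a call whose answers all coincide is the optimization of functional calls of Debray and Warren [5]. Our lower bound holds for every program pruned only in this way. Pippenger [14] separated pure from impure Lisp. Afrati, Cosmadakis and Yannakakis [1] used monotone circuits to show that Datalog cannot express certain polynomial-time queries. Our programs may use function symbols and pruning, and can express the relations in question.

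The proof borrows from monotone complexity. It compares a successful and a failed computation, as in the game of Karchmer and Wigderson [12]. Bounds on formula size do not apply directly, since small trees for different queries need not be parts of one small formula. We use instead Sherstov's pattern matrix method [19], in the manner of [17,11]. The hard systems of equations follow [10,9], and the use of reversible pebbling for reachability follows [15,17].

*Preliminaries.* Notation follows [2,6]. Programs are finite and contain no built-ins other than the cut. The alphabet has infinitely many constants, $\mathcal{HU}$ is the Herbrand universe, and $|t|$ is the number of symbol occurrences in a term $t$. We write $[k]$ for $\{1,\dots,k\}$.

The least Herbrand model $\mathcal M_P$, LD-derivations, LD-trees and computed answers refer to $P$ with its cuts erased. The *pruned tree* is what remains of an LD-tree after the cuts are executed. Mgu's are idempotent and relevant.

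A specification $S$ is a set of ground atoms. A pruned tree with an atomic root is *complete* w.r.t. $S$ if each ground instance of the root that is in $S$ is an instance of an answer of the tree. An atom is *covered* by a clause w.r.t. $S$ if it heads a ground instance of the clause whose body atoms are in $S$.

Sect. 2 recalls the condition and defines the cost of a program. Sect. 3 presents the lower bound, and Sect. 4 two ways of avoiding it. A discussion follows. The proof of the lower bound is in the Appendix.

## 2 Verified programs and their cost

**The sufficient condition.** A call-success specification is a pair $pre,post$ of sets of atoms closed under substitution. A program is *c-s-correct* w.r.t. it if, in all LD-derivations starting from an atom of $pre$, the selected atoms are in $pre$ and their computed answers are in $post$.

**Definition 1** ([6, Df. 22]). A ground atom $A$ is **adjustably covered** by a cut-free clause if it is covered by it w.r.t. $S$. It is adjustably covered by $C=H\gets \vec B,!,\vec B'$ if

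1. $A$ is covered by $H\gets\vec B$ w.r.t. $S$, and
2. whenever $A$ is an instance of $H\rho\in pre$, and $\vec B\rho\eta$ consists of ground atoms of $post$, atom $A$ is covered by $(H\gets\vec B')\rho\eta$ w.r.t. $S$.

Here $\rho$ is idempotent, $dom(\rho)\subseteq vars(H)$, $rng(\rho)\cap vars(C)\subseteq vars(H)$, and $dom(\eta)=vars(\vec B\rho)$.

**Theorem 2** ([6, Th. 23]). *Assume that cuts occur in $P$ only in the last clauses of procedures, $P$ is c-s-correct w.r.t. $pre,post$, $S\subseteq post$, and each atom of $S$ is adjustably covered by a clause of $P$. Then each finite pruned tree for an atom of $pre$ is complete w.r.t. $S$.*

**Implementations.** We fix a unary predicate symbol $r$ for initial queries.

**Definition 3.** In a **once-program** the cut occurs only in procedures consisting of a single clause $H\gets\vec B,!$. We call them *once-procedures*, and their atoms *once-atoms*.

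A program $P$ **implements** $R\subseteq\mathcal{HU}$ if $R=\{t\mid r(t)\in\mathcal M_P\}$ and, for each ground $t$, the pruned tree for $r(t)$ is finite and has an answer when $t\in R$. The **cost** of $P$ maps $m$ to the greatest number of nodes of these trees for $|t|\le m$.

A **call** of $P$ is an atom selected in the (unpruned) LD-tree for some ground $r(t)$.

Once-procedures may be nested and recursive, and their calls may contain variables.

*Example 4.* XOR is the set of lists of terms $e(a,b,c,\beta)$, with $a,b,c\in\mathcal{HU}$ and $\beta\in\{0,1\}$, for which the equations $Y_a+Y_b+Y_c=\beta$ have no common solution modulo 2.

REACH is the set of ground terms $q(a,a',l)$, where $l$ is a list of directed edges $e(u,u')$ containing a path, possibly empty, from $a$ to $a'$.

Both relations are decidable in polynomial time.

**Definition 5.** Let $P$ implement $R$. It is **verified with** $S$ if $S\supseteq\{r(t)\mid t\in R\}$ and the assumptions of Th. 2 hold for some $pre,post$ such that $pre$ contains all ground $r$-atoms. It is **exactly verified** if it is verified with $\mathcal M_P$.

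$P$ is **lossless** if the pruned tree for each instance of each call is finite and complete w.r.t. $\mathcal M_P$.

Informally, no cut of a lossless program changes the meaning of any call. Apart from termination, this is what exact verification establishes.

Let $pre_P$ be the set of instances of the calls of $P$, and let $post_P=\{A\mid P\models A\}$.

**Lemma 6.** *$P$ is c-s-correct w.r.t. $pre_P,post_P$. If all the calls of a once-procedure are ground, then each atom covered by its clause w.r.t. $S$ is adjustably covered w.r.t. $S$ and $pre_P,post_P$.*

*Proof.* A derivation for an instance of a call lifts to a derivation for the call, so its selected atoms are in $pre_P$. Computed answers are in $post_P$ by soundness. For the second claim, $H\rho\in pre_P$ is ground, so $H\rho=A$, and $\vec B'$ is empty. □

## 3 Exact specifications

Condition 2 of Df. 1 does not refer to the order of answers. For the exact specification this has a strong consequence.

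**Definition 7.** A once-program is **duplicate-only** if, for each call that is a once-atom, all its computed answers are variants of each other.

**Lemma 8.** *An exactly verified once-program is duplicate-only.*

*Proof.* Take a call $G$ of a procedure $H\gets\vec B,!$, and assume that $G$ has a computed answer. Let $\rho$ be an mgu of $G$ and $H$, restricted to the variables of the clause. It satisfies the side conditions of Df. 1, and $H\rho\in pre$. The computed answers for $G$ are the atoms $H\rho\varphi$, where $\varphi$ is a computed answer substitution for $\vec B\rho$.

Fix a ground instance $A=H\rho\delta$ of one of them. As $A\in\mathcal M_P$, it is adjustably covered by the only clause of the procedure. Take any $\varphi$ as above, and any ground instance $\vec B\rho\eta$ of $\vec B\rho\varphi$. Its atoms are in $post$, so $A$ is an instance of $H\rho\eta$. Thus $X\eta=X\delta$ for each variable $X$ common to $H\rho$ and $\vec B\rho$. Since $\eta$ was arbitrary, $X\varphi=X\delta$. The other variables of $H\rho$ are not bound by $\varphi$. Hence $H\rho\varphi$ does not depend on $\varphi$. □

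The same conclusion follows from any condition that guarantees completeness of each call w.r.t. $\mathcal M_P$ whichever computed answer is kept. In that case the answers have the same ground instances, and so are variants. The next theorem therefore limits all such conditions.

**Theorem 9 (Lower bound).** *Let $P$ be a duplicate-only once-program, for instance an exactly verified one.*

1. *If $P$ implements XOR then its cost is $2^{\Omega(m)}$.*
2. *If $P$ implements REACH then its cost is $m^{\Omega(\log m)}$.*

For the proof see the Appendix. Only the constants in the exponents can be improved.

**Proposition 10.** *XOR and REACH are implemented by exactly verified once-programs of cost $2^{O(m)}$ and $m^{O(\log m)}$, respectively.*

*Proof.* Each atom of $\mathcal M_P$ is covered w.r.t. $\mathcal M_P$. So by Lemma 6 and Th. 2 it suffices to define the relations by programs of the stated cost in which all calls of once-procedures are ground.

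For REACH we use Savitch's algorithm [18]:

```
r(q(A,B,L)) ← depth(L,D), p(D,A,B,L).
p(D,A,B,L) ← p'(D,A,B,L), !.
p'(0,A,A,L).
p'(0,A,B,L) ← member(e(A,B),L).
p'(s(D),A,B,L) ← member(e(_,C),[e(A,A)|L]), p(D,A,C,L), p(D,C,B,L).
```

Here `depth` checks that its first argument is a list of, say, $\ell$ edges, and returns $\lceil\log_2(\ell+1)\rceil$ in unary. Each level of recursion multiplies the cost by $O(m)$.

For XOR, check the form of the list and enumerate its sublists with an odd sum of right-hand sides. For each sublist, test whether every name occurs in it an even number of times. The test is a once-procedure on ground lists of names. It accepts `[]` and `[X,X]`. For an even length $\ell\ge4$, it tries all splittings into two sublists of even lengths differing by at most 2, and tests both. Its cost satisfies $c(\ell)\le2^{O(\ell)}c(\ell/2+1)$, so $c(\ell)=2^{O(\ell)}$. □

## 4 Avoiding the lower bound

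In this section $R$ is decidable in polynomial time and **definable**, which means that $R=\{t\mid r(t)\in\mathcal M_{P_0}\}$ for a definite program $P_0$. By Prop. 10, this includes XOR and REACH.

A program cannot simply run the decision algorithm for $R$, as it has no test that two unknown constants differ. It has to learn about its input by matching.

**Patterns.** Let $F$ be the set of function symbols of $P_0$, including constants. A *pattern* is a term over $F$ and variables, taken up to renaming. A pattern $g$ is *valid* if $P_0\models r(g)$. A term *matches* $g$ if it is an instance of $g$.

For a ground $t$, obtain $g_t$ by replacing the maximal subterms whose main symbol is outside $F$ by variables, using the same variable exactly for equal subterms. Then $t$ matches a pattern iff $g_t$ does.

A pattern $g$ has $O(|g|^2)$ *obstructions*, which are patterns of two kinds.

- Take a position $p$ of $g$, and an $f\in F$ that is not the symbol of $g$ at $p$. The obstruction has $f$ at $p$, and the symbols of $g$ at the proper prefixes of $p$.
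- Take incomparable positions $p,p'$ at which $g$ has different subterms. The obstruction has the same variable at $p$ and $p'$, and the symbols of $g$ at their proper prefixes.

In both cases the remaining argument places hold distinct new variables.

**Lemma 11.** *Let $t$ be a ground term and $g$ a pattern.*

1. *$t\in R$ iff $g_t$ is valid. Validity is decidable in polynomial time.*
2. *If $t\in R$ and $g$ is invalid then $t$ matches an obstruction of $g$.*
3. *If $t$ matches $g$, then $t$ matches an obstruction of $g$ iff $g\ne g_t$.*
4. *If $t$ matches $g$ and an obstruction $o$ of $g$, then $t$ matches their most general common instance $g\sqcap o$, which is a proper instance of $g$. For a given $t$, at most $|t|$ such steps can be made in succession.*

*Proof.* If $t\in R$ then $r(t)$ is an instance of a computed answer $r(g')$ for $P_0$ and $r(X)$. The pattern $g'$ is valid, hence so is its instance $g_t$. The converse is clear. To test validity, replace the variables by distinct constants outside $F$ and test membership in $R$. This proves 1.

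By construction, $g$ matches none of its obstructions. Suppose that $g$ does not match $g_t$. If $g_t$ has a function symbol at a position where $g$ does not have it, a minimal such position gives an obstruction of the first kind matched by $g_t$. Otherwise some variable of $g_t$ occurs at two positions where $g$ has different subterms, and this gives one of the second kind. So $t$ matches an obstruction of $g$ iff $g$ is not an instance of $g_t$. This implies 3. It also implies 2, as instances of valid patterns are valid.

In 4, the instance is proper because $g$ does not match $o$. The size of a term minus its number of distinct variables strictly increases under proper instantiation [16], and here it stays between $0$ and $|t|$. □

**Auxiliary procedures.** We code patterns by bit lists, so that no code is a proper prefix of another. Polish notation, with variables numbered by first occurrence, gives such a code. We identify patterns with their codes, and write `ξ` for the code of a variable.

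A deterministic Turing machine is simulated step by step by mutually exclusive definite clauses (cf. [20]). So the following procedures can be written without the cut. On ground inputs of the intended form, each has an LD-tree of polynomial size with at most one answer, which is ground.

- `valid(w)`, `invalid(w)`: the bit list $w$ codes a valid, respectively invalid, pattern.
- `other(w)`: the bit list $w$ does not code an invalid pattern.
- `obs(g,Os)`: `Os` lists the obstructions of $g$.
- `meet(g,o,G)`: `G` is $g\sqcap o$.
- `notprefix(w,w')`: $w$ is not a prefix of $w'$.
- `extend(w,W0,W1)`: `W0` and `W1` are $w0$ and $w1$.
- `match(o,t)`: $t$ matches $o$.

The last procedure builds from the code of $o$ a term with fresh variables, and unifies it with $t$.

### 4.1 Discarding subsumed answers

Th. 9 breaks down as soon as a once-procedure may also discard proper instances of its first answer.

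**Theorem 12.** *Each definable polynomial-time relation is implemented by a lossless once-program of polynomial cost, with a single cut.*

*Proof.* Let $P$ consist of the auxiliary procedures and

```
r(T) ← s(T,ξ).
s(T,G) ← valid(G).
s(T,G) ← invalid(G), obs(G,Os), try(T,G,Os).
try(T,G,[O|Os]) ← br(T,G,O,Os,Z), yes(Z).
yes(1).
br(T,G,O,Os,Z) ← br'(T,G,O,Os,Z), !.
br'(T,G,O,Os,Z) ← match(O,T), meet(G,O,G1), s(T,G1).     (1)
br'(T,G,O,Os,0) ← match(O,T).                            (2)
br'(T,G,O,Os,Z) ← try(T,G,Os).                           (3)
```

In each call of `s`, `try`, `br` or `br'`, all arguments except `Z` are ground, $t$ matches $g$, and the listed patterns are obstructions of $g$. Each round of recursion shortens the list or makes a step of Lemma 11.4. So the LD-trees for the calls, and for their instances, are finite.

*The defined relation.* A success of `try` cannot take its answer for `br` from (2). By induction, a success of `s` or `try` thus rests on a valid pattern matched by $t$, and implies $t\in R$.

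Conversely, let $t\in R$. We show that $s(t,g)\in\mathcal M_P$ for each $g$ matched by $t$, assuming this for the proper instances of $g$ matched by $t$. This is immediate for a valid $g$. Otherwise $t$ matches an obstruction $o$ of $g$, by Lemma 11.2, and $s(t,g\sqcap o)\in\mathcal M_P$. Now `try` reaches $o$ by (3) and succeeds by (1).

*Losslessness.* We use induction on the height of the LD-tree for an instance of a call. For a cut-free procedure, completeness follows from that for the body atoms, taken from left to right.

Consider `br`. By induction, the pruned tree for the corresponding `br'`-atom is complete. An answer from (1) or (3) is the atom itself, so keeping it loses nothing. Suppose that the first answer comes from (2). Then $t$ matches $o$, and $s(t,g\sqcap o)$ has failed. By induction this atom is not in $\mathcal M_P$, so $t\notin R$. Hence neither (1) nor (3) gives any answer, and the answer kept is the only one.

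*Cost.* In a computation for $r(t)$, each executed call of `br` has `Z` unbound. If $t$ matches $o$, then (1) calls `s` once, and (3) is not reached because (1) or (2) succeeds. Otherwise (1) and (2) fail at `match`, and (3) calls `try` once. So the executed calls of `br` form a single chain. Its length is $O(|t|^3)$ by Lemma 11.4, and each link takes polynomially many steps. □

By Th. 9, the program obtained for XOR cannot be rewritten into an exactly verified once-program of subexponential cost.

### 4.2 Approximate specifications

We now keep the condition of Th. 2, and let the specification omit some atoms of $\mathcal M_P$.

An unspecified procedure can supply quick successes. The difficulty is to fail quickly, because before a query fails, the clauses used in the completeness proof must be tried too. We guard them by a large conjunction, in which the unspecified procedure skips every conjunct except one that fails.

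**Theorem 13.** *Each definable polynomial-time relation is implemented by a once-program $P$ of polynomial cost that is verified with some $S\subseteq\mathcal M_P$.*

*Proof.* Let $P$ consist of the auxiliary procedures, `member`, and

```
r(T) ← r'(T), !.
r'(T) ← top(T,G), valid(G).                                    (4)
r'(T) ← all(T,[]), up(T,ξ,G), valid(G).                        (5)
all(T,W) ← all'(T,W), !.
all'(T,W) ← top(T,G), notprefix(W,G).                          (6)
all'(T,W) ← ok(T,W), extend(W,W0,W1), all(T,W0), all(T,W1).    (7)
ok(T,W) ← other(W).
ok(T,W) ← invalid(W), esc(T,W,O).
top(T,G) ← up(T,ξ,G), !.
up(T,G,G2) ← esc(T,G,O), meet(G,O,G1), up(T,G1,G2).
up(T,G,G).
esc(T,G,O) ← obs(G,Os), member(O,Os), match(O,T).
```

If $up(t,\xi,g)\in\mathcal M_P$ then $t$ matches $g$. So $r(t)\in\mathcal M_P$ implies $t\in R$.

*Cost.* By parts 3 and 4 of Lemma 11, the first answer for $up(t,\xi,G)$ binds $G$ to $g_t$, after polynomially many steps. So `top` returns $g_t$. If $t\in R$ then (4) succeeds and the computation ends.

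Let $t\notin R$. Then (4) fails. There are three cases for a call $all(t,w)$.

- If $w$ is not a prefix of $g_t$, the call succeeds once, by (6).
- If $w=g_t$, then (6) fails. So does $ok(t,w)$, as $g_t$ is invalid and $t$ matches none of its obstructions. The call fails.
- If $w$ is a proper prefix of $g_t$, then (6) fails. As $w$ is not a code, $ok(t,w)$ succeeds exactly once. Each of $all(t,w0)$ and $all(t,w1)$ is executed at most once. Exactly one of $w0,w1$ is a prefix of $g_t$, and its call fails by induction.

So $all(t,[\,])$ fails after a number of calls linear in the length of the code of $g_t$. Thus $P$ implements $R$ at polynomial cost.

*Verification.* Let $S$ consist of

- $r(t)$, $r'(t)$, $all(t,w)$ and $all'(t,w)$, for $t\in R$ and all bit lists $w$;
- the atoms of $\mathcal M_P$ for `ok`, `up`, `esc`, `member` and the auxiliary procedures.

It contains no atom for `top`. The procedures of the second group are cut-free and call only each other, so their atoms in $S$ are covered.

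Let $t\in R$. By Lemma 11.2, $ok(t,w)\in S$ for every $w$, so $all'(t,w)$ is covered by (7). The atom $r'(t)$ is covered by (5), with $G=g_t$. The calls of `r` and `all` are ground, so $r(t)$ and $all(t,w)$ are adjustably covered, by Lemma 6.

Finally, $S\subseteq\mathcal M_P\subseteq post_P$. Indeed, $r'(t)$ follows from (4). The atom $all'(t,w)$ follows from (6) when $w$ is not a prefix of $g_t$, and otherwise from (7), by downward induction on the length of $w$. □

## 5 Discussion

*Room for improvement.* For once-programs and exact specifications, Th. 9 and 12 show that a stronger condition than Th. 2 could gain an exponential factor. It would have to take into account which answer comes first.

For approximate specifications, no stronger condition enlarges the class of relations implementable at polynomial cost. If a program with cuts in any positions implements $R$ at polynomial cost, then $R$ is definable. It is also decidable in polynomial time, by running the program with terms stored as shared graphs. So Th. 13 applies.

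*Cuts in other positions.* The restriction of Th. 9 to once-programs is needed. Take the first two clauses of the program of Th. 12, the procedure `esc`, and

```
s(T,G) ← invalid(G), esc(T,G,O), meet(G,O,G1), !, s(T,G1).
```

The cost is polynomial by Lemma 11.4. As before, if $t$ matches $g$ then $s(t,g)$ is in the least Herbrand model iff $t\in R$. So any answer obtained before the cut will do, and the program is exactly verified.

*The alphabet.* The lower bound uses constants unknown to the program; an infinite alphabet is also assumed in [6]. Over a finite alphabet, or with a built-in disequality, a cut-free program can compute the code of $g_t$ deterministically.

*Future work.* Our proof needs two computations to select corresponding atoms. We do not know whether Th. 9 holds for Prolog with delays.

**Conclusion.** For ground queries to once-programs, verifying completeness by Th. 2 against the exact semantics can force exponential cost, even when a lossless program of polynomial cost exists. Approximate specifications remove this cost.

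## Appendix

The appendix proves Th. 9. We first turn pruned trees into small sets with a prescribed pattern of intersections. Then we show that such sets must be large.

**Nested form of a pruned tree.** We rearrange a finite pruned tree of a once-program into a main tree and subsidiary trees. Nodes have *addresses*, which are words over the clauses of $P$ and a symbol $\bullet$. The root has the empty address. Let a node $s$ carry a query $G,\vec G$.

- If $G$ is not a once-atom, then for each applicable clause $C$ the node has a child $sC$, carrying the resolvent.
- If $G$ is a once-atom and its clause $C=H\gets\vec B,!$ is applicable with an mgu $\theta$, then $sC$ is the root of a *subsidiary tree* for $\vec B\theta$. This tree is built depth-first, up to its first success. If it has a success, with answer substitution $\varphi$, then $s$ has a single child $s\bullet$ in its own tree, carrying $\vec G\theta\varphi$. Otherwise $s$ is a leaf.

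The nodes $sC$ correspond one-to-one to resolution steps of the pruned tree, and each $s\bullet$ is paired with its $sC$. So the number of nodes at most doubles.

**Identifying constants.** Let $I$ be a finite set. For $i\in I$, let $c_i$ be distinct constants not occurring in $P$, and let $u_i$ be constants different from all the $c_j$. For $z\subseteq I$, let $h_z$ replace $c_i$ by $u_i$ for each $i\in z$.

**Lemma 14.** *Let $G$ be an atom, and $H$ the head of a clause of $P$, renamed apart.*

1. *If $G$ unifies with $H$ then so does $Gh_z$. Moreover, $h_z$ maps LD-derivations to LD-derivations using the same clauses.*
2. *Suppose that $G$ does not unify with $H$, but $Gh_z$ does for some $z$. Then there is an $i$ such that $c_i$ occurs in $G$, and $i$ belongs to every such $z$.*

*Proof.* Under $h_z$, a successful run of the Martelli–Montanari unification algorithm [2] remains a successful run. So $h_z$ maps mgu's to mgu's. It leaves $P$ unchanged, and 1 follows.

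For 2, let $i$ range over the indices for which $c_i$ occurs in $G$. Replace each $c_i$ in $G$ by a new variable $X_i$. The result unifies with $H$, with an mgu $\sigma$ containing no $c_j$. For any $z$, the atom $Gh_z$ unifies with $H$ iff the tuple $(c_ih_z)_i$ is an instance of $(X_i\sigma)_i$.

This fails for $z=\emptyset$, so the $X_i\sigma$ are not distinct variables. Hence some $X_i\sigma$ is not a variable, or equals $X_j\sigma$ for a $j\ne i$. In both cases the tuple cannot be an instance when $c_ih_z=c_i$. So $i\in z$ is necessary. □

Let a duplicate-only once-program $P$ implement a relation, and let $Q$ be a ground $r$-atom. Call $z$ *true* if $Qh_z\in\mathcal M_P$, and *false* otherwise. Let $N$ bound the sizes of the pruned trees for all the queries $Qh_z$. Put $K=2N|P|$, where $|P|$ is the number of clauses.

**Lemma 15.** *There are sets $\mathcal A(x)$, for each true $x$, and pairwise disjoint sets $\mathcal B_i(y)$, $i\in I$, for each false $y$, such that*

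1. *$|\mathcal A(x)|\le K$ and $\sum_i|\mathcal B_i(y)|\le K$;*
2. *$\sum_i|\mathcal A(x)\cap\mathcal B_i(y)|=1$;*
3. *$\mathcal A(x)\cap\mathcal B_i(y)\neq\emptyset$ implies $i\in x\setminus y$.*

*Proof.* In the nested tree for $Qh_x$, take the first successful branch of the main tree. Recursively, add the successful branch of each subsidiary tree attached to a node already taken. Let $\mathcal A(x)$ be the set of addresses obtained.

In the nested tree for $Qh_y$, take the whole main tree, which has no success. Recursively, add each subsidiary tree that is attached to a node already taken and has no success. Let $\mathcal D(y)$ be the set of addresses obtained. All these nodes carry nonempty queries. Both $\mathcal A(x)$ and $\mathcal D(y)$ are closed under prefixes.

Let $\mathcal B(y)$ consist of the words $sC$, where $s\in\mathcal D(y)$ and the atom selected at $s$ does not unify with the head of $C\in P$. This set is disjoint from $\mathcal D(y)$. If Lemma 14.2 applies to this atom and head, choose an index $i$ that it provides, and put $sC$ in $\mathcal B_i(y)$. Property 1 is clear.

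Fix $x$ and $y$, and let $z=x\cup y$. Write $Q^x_s$ and $Q^y_s$ for the queries at address $s$ in the two nested trees. We show that, for each $s\in\mathcal A(x)\cap\mathcal D(y)$,

- (a) $Q^x_sh_z$ and $Q^y_sh_z$ are variants of the same initial segment of a node of the unpruned LD-tree for $Qh_z$;
- (b) exactly one extension of $s$ by one letter is in $\mathcal A(x)\cap(\mathcal D(y)\cup\mathcal B(y))$.

We prove (a) by induction on $s$. At the root both queries equal $Qh_z$. A step from $s$ to $sC$ preserves (a) by Lemma 14.1.

Consider a step to $s\bullet$. After renaming, $Q^x_sh_z=Q^y_sh_z=G,\vec G$, where the once-atom $G$ is a call of $P$. Each of the two subsidiary successes yields a successful LD-derivation for the atom selected at $s$. By Lemma 14.1, their images under $h_z$ are successful derivations for $G$. As $P$ is duplicate-only, the two answers are variants. The derivations affect $\vec G$ only through the variables of $G$, and any other variables they introduce are new. So the two resulting instances of $\vec G$ are variants, and (a) holds for $s\bullet$.

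Now we prove (b). By (a), both queries at $s$ are nonempty, and their first atoms have the same predicate symbol. If these are not once-atoms, then $\mathcal A(x)$ contains exactly one extension $sC$, and it is in $\mathcal D(y)$ or in $\mathcal B(y)$. If they are once-atoms, with clause $C$, then $\mathcal A(x)$ contains exactly the extensions $sC$ and $s\bullet$. For $y$ there are three cases.

- $C$ is not applicable. Then $sC\in\mathcal B(y)$, and there is no node $s\bullet$.
- The subsidiary tree has no success. Then $sC\in\mathcal D(y)$, and there is no node $s\bullet$.
- It has a success. Then $s\bullet\in\mathcal D(y)$, and $sC\notin\mathcal D(y)\cup\mathcal B(y)$.

This proves (b). So $\mathcal A(x)\cap\mathcal D(y)$ is a finite chain of addresses, and $\mathcal A(x)\cap\mathcal B(y)$ consists of a single word $sC$, which extends the last of them.

Let $G^x,G^y$ be the atoms selected at this $s$, and $H$ the head of $C$. Since $G^x$ unifies with $H$, so does $G^xh_z$, and so does its variant $G^yh_z$. But $G^y$ does not. Hence $sC\in\mathcal B_i(y)$ for an $i\in z$ such that $c_i$ occurs in $G^y$. Then $c_i$ occurs in $Qh_y$, so $i\notin y$. This gives 2 and 3. □

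**The size of the sets.** Let $E$ be a finite set. For $J\subseteq E$ and $\omega\in\{0,1\}^E$, let $\chi_J(\omega)=(-1)^{\sum_{e\in J}\omega_e}$. For $\alpha\colon E\to[k]$ and $b\colon E\times[k]\to\{0,1\}$, define $b\circ\alpha\in\{0,1\}^E$ by $(b\circ\alpha)_e=b(e,\alpha(e))$. Expectations are over uniform distributions. The next lemma is a form of the pattern matrix method [19].

**Lemma 16.** *Let $U_v\subseteq\{0,1\}^E$ for $v$ in a finite set. Assume that*

1. *sets $\mathcal A(\alpha)$ and $\mathcal B_v(b)$ have at most $K$ elements each, $\sum_v|\mathcal A(\alpha)\cap\mathcal B_v(b)|=1$ for all $\alpha,b$, and $\mathcal A(\alpha)\cap\mathcal B_v(b)=\emptyset$ unless $b\circ\alpha\in U_v$;*
2. *$\Psi\colon\{0,1\}^E\to\mathbb R$ has mean $1$, and $\Psi\cdot1_{U_v}=\sum_{|J|\ge d}\gamma_{v,J}\chi_J$ for each $v$, where $\sum_{v,J}|\gamma_{v,J}|\le L$.*

*Then $K\ge k^{d/2}/L$.*

*Proof.* Let $M_v(\alpha,b)=|\mathcal A(\alpha)\cap\mathcal B_v(b)|$. As $b\circ\alpha$ is uniformly distributed,
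$$1=\sum_v\mathbb E\big[M_v\cdot(\Psi 1_{U_v})(b\circ\alpha)\big]=\sum_{v,J}\gamma_{v,J}\,\mathbb E\big[M_v\,\chi_J(b\circ\alpha)\big].$$

For a real function $g$ of $b$, the value $\mathbb E_b[g(b)\chi_J(b\circ\alpha)]$ is the Fourier coefficient of $g$ at the set $\{(e,\alpha(e))\mid e\in J\}$. This set is uniformly distributed over $k^{|J|}$ different sets. By Parseval's identity, the mean square of the coefficient is at most $k^{-|J|}\,\mathbb E g^2$. So by the Cauchy–Schwarz inequality, for any real function $f$ of $\alpha$,
$$\big|\mathbb E[f(\alpha)g(b)\chi_J(b\circ\alpha)]\big|\le k^{-|J|/2}\sqrt{\mathbb Ef^2\;\mathbb Eg^2}.$$

Now $M_v=\sum_sf_sg_s$, where $f_s$ indicates that $s\in\mathcal A(\alpha)$, and $g_s$ that $s\in\mathcal B_v(b)$. Both $\sum_s\mathbb Ef_s^2$ and $\sum_s\mathbb Eg_s^2$ are at most $K$. Applying Cauchy–Schwarz again gives $|\mathbb E[M_v\chi_J(b\circ\alpha)]|\le k^{-|J|/2}K$. Hence $1\le Lk^{-d/2}K$. □

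*Proof (of Th. 9.1).* There is an $\varepsilon>0$ such that, for each large even $n$, some cubic graph $(V,E)$ with $n$ vertices satisfies $|\partial W|\ge\varepsilon|W|$ whenever $|W|\le n/2$ [3]. Here $\partial W$ is the set of edges with exactly one end in $W$. Fix a constant $k$ with $k^{\varepsilon/4}\ge4$, and bits $\beta_v$, $v\in V$, with an odd sum.

Name the unknowns by distinct constants $a_{e,j}$, where $e\in E$ and $j\in[k]$. For each vertex $v$, with edges $e_1,e_2,e_3$, and all $j_1,j_2,j_3\in[k]$, let $I$ contain an equation *of* $v$:
$$Y_{a_{e_1,j_1}}+Y_{a_{e_2,j_2}}+Y_{a_{e_3,j_3}}=\beta_v .$$
Let $u_i$ be the first name in equation $i$. The query $Q$ lists all the equations, with that occurrence of $u_i$ replaced by $c_i$. Its size is $O(n)$. In $Qh_z$, each equation outside $z$ has an unknown of its own. So $z$ is true iff the equations of $z$ are inconsistent.

Let $x(\alpha)$ contain, for each $v$, the equation with $j_1=\alpha(e_1)$, $j_2=\alpha(e_2)$, $j_3=\alpha(e_3)$. These equations add up to $0=1$, so $x(\alpha)$ is true. Let $y(b)$ be the set of equations satisfied by $Y_{a_{e,j}}=b(e,j)$. It is false. Let $U_v=\{\omega\mid\sum_{e\ni v}\omega_e\not\equiv\beta_v \pmod 2\}$.

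If an equation of $v$ is in $x(\alpha)\setminus y(b)$, then $b\circ\alpha\in U_v$. Put $\mathcal A(\alpha)=\mathcal A(x(\alpha))$, and let $\mathcal B_v(b)$ be the union of $\mathcal B_i(y(b))$ over the equations $i$ of $v$. By Lemma 15, assumption 1 of Lemma 16 holds.

Let $\tau_v(\omega)=(-1)^{\beta_v+\sum_{e\ni v}\omega_e}$, so that $1_{U_v}=(1-\tau_v)/2$. For $W\subseteq V$ let $\tau_W=\prod_{v\in W}\tau_v=\pm\chi_{\partial W}$. Put
$$\Psi=\sum_{|W|<n/2}\tau_W .$$
Its mean is 1, as only the empty set among these has an empty boundary. In $\Psi(1-\tau_v)$, the contributions of $W\not\ni v$ and $W\cup\{v\}$ cancel when both sets occur in the sum. Therefore
$$\Psi\,1_{U_v}=\tfrac12\sum_{|W|=n/2-1,\ v\notin W}\big(\tau_W-\tau_{W\cup\{v\}}\big).$$
So assumption 2 holds with $d=\varepsilon(n/2-1)$ and $L=n2^n$. Lemma 16 gives
$$2N|P|\ \ge\ \frac{4^{\,n-2}}{n2^n}\ =\ \frac{2^n}{16n}.$$
As the queries have size $O(n)$, the cost is $2^{\Omega(m)}$. □

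*Proof (of Th. 9.2).* Let $D\ge2$, $n=2^D$, $E=[n]$ and $k=(n+1)^4$. Take a graph with layers $0,\dots,n+1$, whose nodes are named by constants. Layer 0 is the start node, layer $n+1$ is the goal node, and each layer $e\in E$ has nodes $(e,j)$ for $j\in[k]$.

For $v=1,\dots,n+1$, let $I$ contain all the edges from layer $v-1$ to layer $v$; we call them the edges *of* $v$. Let $u_i$ be the source of edge $i$. The query $Q$ asks for a path from the start to the goal. It lists all the edges, with the source of each edge $i$ replaced by $c_i$. Its size is $O(n^9)$. No edge enters a node $c_i$, so $z$ is true iff it contains a path from the start to the goal.

Let $x(\alpha)$ be the path through the nodes $(e,\alpha(e))$. It is true. View $b$ as a colouring of the nodes, with the start coloured 1 and the goal 0. Let $y(b)$ contain all the edges except those from colour 1 to colour 0. It is false. Let
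$$U_v=\{\omega\mid\omega_{v-1}=1,\ \omega_v=0\},\qquad\text{where }\omega_0=1,\ \omega_{n+1}=0 .$$
If an edge of $v$ is in $x(\alpha)\setminus y(b)$, then $b\circ\alpha\in U_v$. So assumption 1 of Lemma 16 holds as in the previous proof.

In the reversible pebble game on $[n]$, a move adds or removes a pebble at $v$, provided that $v=1$ or $v-1$ is pebbled. Let $\mathcal P$ be the family of sets reachable from $\emptyset$ with at most $D$ pebbles at any time. It is known that position $2^D$ cannot be pebbled in this way [13,4]. So no member of $\mathcal P$ contains $n$.

The monomials $\omega_J=\prod_{e\in J}\omega_e$ with $|J|\le D$ are a basis of the space of functions of degree at most $D$. So this space contains a $\Psi$ such that, for all $|J|\le D$,
$$\mathbb E[\Psi\omega_J]=1_{\mathcal P}(J).$$
In particular, $\Psi$ has mean 1. For $|J|\le D-2$ and $2\le v\le n$,
$$\mathbb E[\Psi\,1_{U_v}\,\omega_J]=1_{\mathcal P}(J\cup\{v-1\})-1_{\mathcal P}(J\cup\{v-1,v\})=0,$$
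because the two sets have at most $D$ elements, and are equal or one move apart. For $v=1$ the same argument applies to $J$ and $J\cup\{1\}$. For $v=n+1$ the value is $1_{\mathcal P}(J\cup\{n\})=0$. So the expansion of $\Psi1_{U_v}$ involves only $\chi_J$ with $|J|\ge d=D-1$.

Since $\chi_J=\prod_{e\in J}(1-2\omega_e)$, each Fourier coefficient of $\Psi$ has absolute value at most $3^D$. At most $(n+1)^D$ of them are nonzero. The absolute values of the coefficients of each $1_{U_v}$ sum to 1. So assumption 2 holds with $L=3^D(n+1)^{D+1}$, and Lemma 16 gives
$$2N|P|\ \ge\ \frac{(n+1)^{2D-2}}{3^D(n+1)^{D+1}}\ =\ \frac{(n+1)^{D-3}}{3^D}\ =\ n^{\Omega(\log n)} .$$
As the queries have size $O(n^9)$, the cost is $m^{\Omega(\log m)}$. □

## References

1. F. Afrati, S. Cosmadakis, M. Yannakakis. On Datalog vs. polynomial time. *J. Comput. Syst. Sci.* 51, 1995.
2. K. R. Apt. *From Logic Programming to Prolog*. Prentice Hall, 1997.
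3. B. Bollobás. The isoperimetric number of random regular graphs. *European J. Combin.* 9, 1988.
4. F. Chung, P. Diaconis, R. Graham. Combinatorics for the East model. *Adv. Appl. Math.* 27, 2001.
5. S. K. Debray, D. S. Warren. Functional computations in logic programs. *ACM TOPLAS* 11, 1989.
6. W. Drabent. On completeness of logic programs. LOPSTR 2014. arXiv:1411.3015.
7. W. Drabent. Correctness and completeness of logic programs. *ACM Trans. Comput. Log.* 17, 2016. arXiv:1412.8739.
8. W. Drabent. Proving completeness of logic programs with the cut. *Formal Aspects Comput.* 29, 2017. arXiv:1602.08778.
9. M. Göös, P. Kamath, R. Robere, D. Sokolov. Adventures in monotone complexity and TFNP. ITCS 2019.
10. D. Grigoriev. Tseitin's tautologies and lower bounds for Nullstellensatz proofs. FOCS 1998.
11. S. Jeffery. Span programs and quantum space complexity. arXiv:1908.04232, 2019.
12. M. Karchmer, A. Wigderson. Monotone circuits for connectivity require super-logarithmic depth. *SIAM J. Discrete Math.* 3, 1990.
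13. M. Li, P. Vitányi. Reversibility and adiabatic computation: trading time and space for energy. *Proc. R. Soc. Lond. A* 452, 1996.
14. N. Pippenger. Pure versus impure Lisp. *ACM TOPLAS* 19, 1997.
15. A. Potechin. Bounds on monotone switching networks for directed connectivity. *J. ACM* 64, 2017.
16. J. C. Reynolds. Transformational systems and the algebraic structure of atomic formulas. *Machine Intelligence* 5, 1970.
17. R. Robere, T. Pitassi, B. Rossman, S. A. Cook. Exponential lower bounds for monotone span programs. FOCS 2016.
18. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4, 1970.
19. A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.* 40, 2011.
20. S.-Å. Tärnlund. Horn clause computability. *BIT* 17, 1977.
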